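\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfend}{\hfill$\blacksquare$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Leverage and the Intra-Day U-Shape\\ Force Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that heavy tails can be a consequence of other stylized facts of volatility. Consider any nonnegative variance process whose forecasts respond linearly to diffusive returns through a deterministic leverage kernel, and whose integrated variance $V$ has a moment of order above one. All other sources of randomness are unrestricted. If the kernel and the mean variance curve fail a deterministic compatibility condition, then neither tail of the diffusive return has an exponential moment, and $\int_1^\infty x^{-2}\log\{1/P(V>x)\}\,dx<\infty$. For a nonincreasing time-homogeneous kernel, the condition fails over a long enough horizon whenever the trough-to-mean ratio of the intra-day pattern is below the share of the leverage response that outlasts one day. The integral test is sharp: for every H\"older-regular kernel and every mean curve bounded away from zero, we construct nonnegative models meeting any tail bound that the test permits. We also find the sharp test when leverage grows like a power $\kappa<1$ of volatility. At $\kappa=1$, no model in the class can match an incompatible pair.
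\end{abstract}

\section{Introduction}\label{SEC-1}

Volatility models are commonly judged by how well they reproduce a short list of empirical regularities \citep{cont}. Volatility is persistent, it rises after prices fall \citep{black}, and its average over the trading day is U-shaped \citep{ab}. Returns and realized variances have heavy tails. The GARCH-It\^o models of \citet{kw} and \citet{song} bring daily persistence into a continuous-time price process. \citet{ks} aim at the whole list with their asymmetric realized GARCH-It\^o (ARGI) model. There, a term linear in the return produces leverage, a quadratic function of time produces the U-shape, and the jump distribution produces heavy tails.

Such a construction treats the stylized facts as separate ingredients. However, they share a constraint: variance cannot be negative. \citet[Remark 1]{ks} observe that their diffusion can violate it, and they propose restoring positivity through a suitable random fluctuation term. This leads to two questions. Which combinations of leverage, persistence, and intra-day pattern can a nonnegative variance have, when the remaining noise is chosen freely? And what does such a combination imply for the tails?

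Earlier work on positivity starts from a specified equation. For square-root Volterra equations, which drive the affine forward variance models of \citet{gkr}, sufficient conditions were given by \citet{alp}, \citet{ae}, and \citet{xu}. \citet{alfonsi} and \citet{aas} treat other coefficients and kernels by means of a nonnegativity preserving property. \citet{gjj} obtain necessary conditions and sufficient conditions for the Guyon--Lekeufack model. Results on tails, such as those of \citet{bdm} and \citet{ap}, also start from specified dynamics. We know of no result that allows arbitrary additional noise, or that derives heavy tails from the mean and the leverage of the variance alone.

This paper answers both questions for models in which the leverage response has a fixed shape $K$ and the integrated variance $V$ has a moment of order above one. Let $g$ be the mean variance curve, and suppose first that leverage is linear. A deterministic condition divides the pairs $(g,K)$ into two classes. A compatible pair has a light-tailed model. For an incompatible pair, \emph{every} model is heavy-tailed, and the tail of $V$ must pass an integral test (Theorem \ref{Thm-tail}). Under mild regularity, models exist for every incompatible pair, and the test is exact (Theorem \ref{Thm-exist}). For example, the tail bound $C\exp(-x/\log x)$ is impossible, whereas $C\exp(-x/\log^{1+\delta}x)$ is attainable for each $\delta>0$. Additional noise can therefore restore positivity, but only by creating heavy tails. The faster leverage grows with volatility, the heavier the tails must be, and at the growth rate of the GARCH diffusion no model exists.

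Ordinary specifications are incompatible. Suppose that the leverage response decays exponentially by a factor $0.9$ per day. Then any intra-day pattern that dips more than $10\%$ below its daily average forces heavy tails (Theorem \ref{Thm-U}). Two qualifications are needed. Heavy-tailed here means having no exponential moment, and no power law is forced. Also, the conclusion about the U-shape requires a time-homogeneous kernel. It can be avoided by making the leverage response itself seasonal.

Section \ref{SEC-2} defines the models and the compatibility condition. Section \ref{SEC-3} states the tail theorem and its converse. Section \ref{SEC-4} applies them to the U-shape and to the ARGI model, and Section \ref{SEC-5} concludes. All proofs are in the Appendix.

\section{Volatility models with a given leverage kernel}\label{SEC-2}

Time is measured in days, and $T<\infty$ is a fixed horizon. On a filtered probability space satisfying the usual conditions, let $B$ be a Brownian motion and $\sigma\ge0$ a predictable process. The diffusive return and the integrated variance are
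\[
M_t=\int_0^t\sigma_s\,dB_s,\qquad V=\int_0^T\sigma_t^2\,dt .
\]
The log-price $X$ may contain any drift and jumps in addition to $M$. The filtration may be larger than that of $B$.

\begin{assumption}\label{A1}
The function $g$ is bounded, Borel, and positive almost everywhere on $[0,T]$. The kernel $K$ is Borel, $K(t,s)=0$ for $s\ge t$, and $0\le K(t,s)\le k(t-s)$ for $s<t$, where $k\in L^2(0,T)$.
\end{assumption}

Write $Kf(t)=\int_0^tK(t,s)f(s)\,ds$ and $K^*f(s)=\int_s^TK(t,s)f(t)\,dt$. For bounded Borel $f$, define the c\`adl\`ag forecast martingale
\[
\Xi^f_s=E\Big[\int_0^Tf(t)\sigma_t^2\,dt\,\Big|\,\FF_s\Big].
\]

\begin{definition}\label{Def-model}
A \emph{$(g,K)$-model} is a process $\sigma$ as above such that $E\sigma_t^2=g(t)$ for almost every $t$, $EV^b<\infty$ for some $b>1$, and
\begin{equation}\label{lev}
[\Xi^f,M]_t=-\int_0^tK^*f(s)\,\ell_s\,\sigma_s^2\,ds\quad\text{for all bounded Borel }f .
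\end{equation}
Here $\ell\ge0$ is predictable and $\int_0^T\ell_s\sigma_s^2ds<\infty$ a.s. The leverage is \emph{linear} if $\ell\equiv1$. It has \emph{order at least} $\kappa\in[0,1]$ if, for each $\epsilon>0$, there is a constant $c_\epsilon>0$ such that $\ell_s\ge c_\epsilon\sigma_s^\kappa$ whenever $\sigma_s^2\ge\epsilon$. We use the convention $\sigma^0=1$.
\end{definition}

Condition \eqref{lev} is the integrated form of the regression
\[
d_sE[\sigma_t^2\mid\FF_s]=-K(t,s)\,\ell_s\,dM_s+dN_s(t),\qquad [N(t),M]=0 .
\]
Thus $K(t,s)$ describes how a price fall at time $s$ raises the variance expected at time $t$. The residual martingales $N(t)$ are left unspecified. They may jump, have infinitely many factors, and depend on the whole past. The \citet{heston} model and its rough and multi-factor Volterra versions have linear leverage when the correlation is negative. The GARCH diffusion of \citet{nelson}, with a negative correlation added, has $\ell=\sigma$.

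For bounded Borel $\theta$, let $m_\theta$ be the solution of
\begin{equation}\label{mtheta}
m_\theta=g-K(\theta m_\theta).
\end{equation}
It exists and is unique. Indeed, $f\mapsto K(\theta f)$ is a contraction on $L^1$ and on $L^\infty$ with weight $e^{-zt}$ when $z$ is large. For constants $\lambda>0$, put $g_\lambda=(I+\lambda K)^{-1}g$ and $K_\lambda=(I+\lambda K)^{-1}K$.

\begin{definition}
The pair $(g,K)$ is \emph{compatible} on $[0,T]$ if $m_\theta\ge0$ almost everywhere for every bounded Borel $\theta$.
\end{definition}

Under linear leverage, $m_\theta$ is formally the mean variance after the change of measure that gives $M$ the drift $\theta(t)\sigma_t^2$. One might conclude that an incompatible pair has no model. That conclusion is false, because the formal calculation can lose mass at infinity. The next proposition identifies what compatibility does characterize.

\begin{proposition}\label{Prop-light}
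Under Assumption \ref{A1}, the following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(g,K)$ is compatible.
\item[(b)] For every $\lambda>0$, the function $g_\lambda$ and the kernel of $K_\lambda$ are nonnegative almost everywhere.
\item[(c)] There is a $(g,K)$-model with linear leverage such that $Ee^{cV}+Ee^{c|M_T|}<\infty$ for some $c>0$.
\end{enumerate}
\end{proposition}

\begin{remark}
For a convolution kernel and constant $g$, condition (b) is the complete positivity of \citet{cn}. The model that we use for (c) is a square-root Volterra process obtained as a limit of Hawkes processes. That construction is due to \citet{jr} and, for general convolution kernels, to \citet{xu}. The implication from (c) to (a), which covers all models, comes from Theorem \ref{Thm-tail} below.
\end{remark}

\section{Tails of incompatible models}\label{SEC-3}

\subsection{Heavy tails are necessary}

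\begin{theorem}\label{Thm-tail}
Let Assumption \ref{A1} hold, and let $(g,K)$ be incompatible.
\begin{enumerate}
\item[(a)] Every $(g,K)$-model with leverage of order at least $\kappa\in[0,1)$ satisfies
\begin{equation}\label{test}
\int_1^\infty x^{\kappa-2}\log\frac1{P(V>x)}\,dx<\infty .
\end{equation}
In particular, $E\exp(cV^{1-\kappa})=\infty$ for every $c>0$.
\item[(b)] Every $(g,K)$-model with linear leverage satisfies $Ee^{cM_T}=\infty$ for every $c\ne0$.
\item[(c)] There is no $(g,K)$-model with leverage of order at least one.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem concerns the diffusive part of the price, so it applies even when the price has no jumps. Part (a) carries over to the total quadratic variation, which is at least $V$. By the Cauchy--Schwarz inequality, part (b) carries over to $X_T-X_0$ whenever $|X_T-X_0-M_T|$ has an exponential moment. The proof measures the mass lost under a change of measure. The link between such a loss and explosion of volatility goes back to \citet{sin}.
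\end{remark}

\subsection{Heavy tails are sufficient}

The converse needs some regularity.

\begin{assumption}\label{A2}
We have $\inf_{[0,T]}g>0$, and for some $H\in(0,1/2]$ and $C<\infty$,
\[
\int_0^T|K(t,s)-K(t',s)|^2ds\le C|t-t'|^{2H},\qquad t,t'\in[0,T].
\]
\end{assumption}

The kernel condition is the usual one for stochastic Volterra equations \citep{aas}. It holds for kernels that are Lipschitz on $\{s<t\}$ and for the rough kernel $(t-s)^{H-1/2}$. It places no restriction on the shape of $K$.

\begin{theorem}\label{Thm-exist}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\kappa\in[0,1)$. Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing with
\begin{equation}\label{htest}
\int_1^\infty x^{\kappa-2}h(x)\,dx<\infty .
\end{equation}
Then there is a $(g,K)$-model with $\ell=\sigma^\kappa$ such that $\sup_{t\le T}\sigma_t^2$ has moments of all orders and, for some $C<\infty$,
\begin{equation}\label{hbound}
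P(V>x)\le Ce^{-h(x)},\qquad x\ge0 .
\end{equation}
\end{theorem}

The two theorems match. For an incompatible pair satisfying both assumptions and a nondecreasing $h$, a model with $\ell=\sigma^\kappa$ and tail bound \eqref{hbound} exists \emph{if and only if} \eqref{htest} holds.

\begin{remark}
When $\kappa<1$, leverage shocks are small relative to the variance if the variance is high. The construction exploits this. Each time returns have moved the forecast curve by a prescribed amount, an independent fair coin either doubles the whole curve or sets it to zero. The coin changes neither the mean nor the leverage. After a doubling, further relative movement of the curve is harder, and only finitely many tosses occur. The model is meant to establish existence, not to be fitted to data.
\end{remark}

\section{Applications to the stylized facts}\label{SEC-4}

\subsection{The U-shape and persistence}

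We first give a criterion that involves only two time points.

\begin{proposition}\label{Prop-two}
Let Assumption \ref{A1} hold. Suppose that $g$ is continuous and that $K$ extends continuously from $\{s<t\}$ to the diagonal, with values $K(s+,s)$ there. If
\[
K(t,s)\,g(s)>K(s+,s)\,g(t)\quad\text{for some }s<t,
\]
then $(g,K)$ is incompatible.
\end{proposition}

Hence Theorem \ref{Thm-tail} applies whenever mean variance falls between the open and midday by a larger proportion than the response to an opening shock does. It also applies when $g$ is constant and the leverage response peaks after a delay.

Next, let $g$ be bounded, Borel, positive, and periodic with period one. Let $K(t,s)=k(t-s)$, where $k\ge0$ is nonincreasing on $(0,\infty)$, square integrable on $(0,1)$, and not identically zero. Define
\[
\pi_k=1-\frac{\int_0^1k(u)\,du}{\int_0^\infty k(u)\,du},
\]
the share of the leverage response that comes after the first day. For $k(u)=\alpha e^{-\rho u}$, it is the daily persistence $e^{-\rho}$. For a long-memory kernel, $\int_0^\infty k=\infty$ and $\pi_k=1$. A model on $[0,\infty)$ is a process that satisfies Definition \ref{Def-model} for every $T$.

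\begin{theorem}\label{Thm-U}
Let $g$ and $k$ be as just described.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{U}
\frac{\operatorname{ess\,inf}g}{\int_0^1g(t)\,dt}<\pi_k ,
\end{equation}
then $(g,K)$ is incompatible on $[0,T]$ for all large $T$. Moreover, for models on $[0,\infty)$ whose daily pairs $(M_n-M_{n-1},\int_{n-1}^n\sigma_t^2dt)$ are identically distributed, the conclusions of Theorem \ref{Thm-tail} hold for a single day.
\item[(b)] Let $k(u)=\alpha e^{-\rho u}$ with $\alpha,\rho>0$, and let $\inf g>0$. Whether or not \eqref{U} holds, there is a $(g,K)$-model on $[0,\infty)$ with linear leverage and $\sup_tE\sigma_t^{2n}<\infty$ for all $n$, in which the joint law of $\sigma$ and the increments of $M$ is invariant under a shift of one day. If $\inf g>\alpha^2/(2\rho)$, then $\sigma$ can be taken strictly positive.
\end{enumerate}
\end{theorem}

So a deep U-shape and persistent time-homogeneous linear leverage can coexist in a model that is stationary from day to day, and every such model has heavy-tailed daily diffusive returns. Under long memory, every intra-day pattern that is not almost everywhere constant satisfies \eqref{U}.

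\begin{remark}
Time homogeneity cannot be dropped from (a). Let $dv_t=\rho(1-v_t)dt-\alpha\sqrt{v_t}\,dB_t$ with $v_0=1$, and put $\sigma_t^2=g(t)v_t$, where $\inf g>0$. This model is light-tailed. Its leverage is linear, with the seasonal kernel $K(t,s)=\alpha g(t)g(s)^{-1/2}e^{-\rho(t-s)}$. Models in which the shape of the response is random, such as mean-reverting log-normal models, lie outside Definition \ref{Def-model}.
\end{remark}

\subsection{The ARGI model}

In \citet{ks}, $dX_t=\mu\,dt+dM_t+J_t\,dL_t$, where $L$ is a Poisson process, which we take relative to $(\FF_t)$. On the first day the variance satisfies
\begin{align}
\sigma_t^2&=\sigma_0^2+\gamma t^2(\omega_1+\sigma_0^2)-t(\omega_2+\sigma_0^2)+\beta\int_0^t\sigma_s^2ds-\alpha(X_t-X_0)+\Phi_t,\quad t<1,\label{argi1}\\
\sigma_1^2&=\gamma\omega_1-\omega_2+\gamma\sigma_0^2+\beta\int_0^1\sigma_s^2ds-\alpha(X_1-X_0).\label{argi2}
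\end{align}
The parameters $\omega_1,\omega_2,\gamma,\alpha,\beta$ are positive, and $\Phi$ is the random fluctuation. We call a progressively measurable $\Phi$ \emph{orthogonal} if $E\int_0^1|\Phi_t|dt<\infty$ and, for each bounded Borel $f$, the martingale $E[\int_0^1f(t)\Phi_tdt\mid\FF_s]$ is continuous, starts at zero, and has zero covariation with $B$. If $W$ is a Brownian motion independent of $B$, examples are any martingale $\int_0^t\varphi_sdW_s$ and the choice $(1-t)\int_0^t\nu W_sdW_s$ made in that paper.

\begin{proposition}\label{Prop-ARGI}
Let $\sigma_0^2\ge0$ be a constant with $\omega_2+\sigma_0^2+\alpha\mu>0$, which holds in particular when $\mu\ge0$. For any orthogonal $\Phi$, with or without jumps, \eqref{argi1}--\eqref{argi2} has no nonnegative solution with $E(\int_0^1\sigma_t^2dt)^b<\infty$ for some $b>1$.
\end{proposition}

\begin{remark}
Here even heavy tails do not help, because the exact recursion \eqref{argi2} prevents any loss of mass. The proposition does not cover the correlated fluctuation in Remark 1 of \citet{ks}. That choice turns the coefficient of $dX_t$ into $-\alpha+2\beta(X_t-X_0)$, so leverage can change sign. Nor does the proposition concern the daily regression on which their estimators are based.
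\end{remark}

\section{Conclusions}\label{SEC-5}

When the leverage response has a fixed shape, nonnegativity of variance ties the stylized facts together. With linear leverage, a compatible mean curve and kernel allow light tails. A regular incompatible pair can still be realized, but only with heavy tails, and an integral test determines exactly how heavy those of the integrated variance must be. A pronounced U-shape together with persistent time-homogeneous leverage belongs to the second case.

Two questions remain. For returns, we have excluded exponential moments but have not determined the exact integral test. For several assets, the constraint is positive semidefiniteness, and we do not know what it implies for joint tails.

\begin{thebibliography}{99}

\bibitem[Abi Jaber et~al., 2025]{aas}
Abi Jaber, E., Alfonsi, A., and Szulda, G. (2025). Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911.

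\bibitem[Abi Jaber and El Euch, 2019]{ae}
Abi Jaber, E. and El Euch, O. (2019). Markovian structure of the Volterra Heston model. {\em Statistics \& Probability Letters}, 149:63--72.

\bibitem[Abi Jaber et~al., 2019]{alp}
Abi Jaber, E., Larsson, M., and Pulido, S. (2019). Affine Volterra processes. {\em Annals of Applied Probability}, 29:3155--3200.

\bibitem[Alfonsi, 2023]{alfonsi}
Alfonsi, A. (2023). Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758.

\bibitem[Andersen and Piterbarg, 2007]{ap}
Andersen, L. B. G. and Piterbarg, V. V. (2007). Moment explosions in stochastic volatility models. {\em Finance and Stochastics}, 11:29--50.

\bibitem[Andersen and Bollerslev, 1997]{ab}
Andersen, T. G. and Bollerslev, T. (1997). Intraday periodicity and volatility persistence in financial markets. {\em Journal of Empirical Finance}, 4:115--158.

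\bibitem[Basrak et~al., 2002]{bdm}
Basrak, B., Davis, R. A., and Mikosch, T. (2002). Regular variation of GARCH processes. {\em Stochastic Processes and their Applications}, 99:95--115.

\bibitem[Black, 1976]{black}
Black, F. (1976). Studies of stock price volatility changes. {\em Proceedings of the American Statistical Association, Business and Economic Statistics Section}, 177--181.

\bibitem[Cl\'ement and Nohel, 1981]{cn}
Cl\'ement, Ph. and Nohel, J. A. (1981). Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. {\em SIAM Journal on Mathematical Analysis}, 12:514--535.

\bibitem[Cont, 2001]{cont}
Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. {\em Quantitative Finance}, 1:223--236.

\bibitem[Gatheral and Keller-Ressel, 2019]{gkr}
Gatheral, J. and Keller-Ressel, M. (2019). Affine forward variance models. {\em Finance and Stochastics}, 23:501--533.

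\bibitem[Guyon et~al., 2026]{gjj}
Guyon, J., Jeannin, T., and Jourdain, B. (2026). Positivity and boundedness of solutions to the Guyon--Lekeufack volatility model with general kernels. arXiv:2611.19604.

\bibitem[Heston, 1993]{heston}
Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. {\em Review of Financial Studies}, 6:327--343.

\bibitem[Jacod and Shiryaev, 2003]{js}
Jacod, J. and Shiryaev, A. N. (2003). {\em Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Jaisson and Rosenbaum, 2016]{jr}
Jaisson, T. and Rosenbaum, M. (2016). Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. {\em Annals of Applied Probability}, 26:2860--2882.

\bibitem[Kim and Shin, 2022]{ks}
Kim, D. and Shin, M. (2022). Volatility models for stylized facts of high-frequency financial data. arXiv:2205.15808.

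\bibitem[Kim and Wang, 2016]{kw}
Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. {\em Journal of Econometrics}, 194:220--230.

\bibitem[Nelson, 1990]{nelson}
Nelson, D. B. (1990). ARCH models as diffusion approximations. {\em Journal of Econometrics}, 45:7--38.

\bibitem[Protter, 2005]{protter}
Protter, P. E. (2005). {\em Stochastic Integration and Differential Equations}, 2nd ed. Springer.

\bibitem[Sin, 1998]{sin}
Sin, C. A. (1998). Complications with stochastic volatility models. {\em Advances in Applied Probability}, 30:256--268.

\bibitem[Song et~al., 2021]{song}
Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-It\^o models. {\em Journal of Econometrics}, 222:393--410.

\bibitem[Xu, 2024]{xu}
Xu, W. (2024). Scaling limit theorems for multivariate Hawkes processes and stochastic Volterra equations with measure kernel. arXiv:2412.14459.

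\end{thebibliography}

\appendix
\section{Appendix}

The letters $C$ and $c$ denote positive constants that can differ between formulas and never depend on $j$ or $x$. We write $y^-=\max(-y,0)$.

\subsection{Proof of Theorem \ref{Thm-tail}}

Consider a $(g,K)$-model with leverage of order at least $\kappa\in[0,1]$. Put $q=1-\kappa$ and, for $j\ge0$,
\[
R_t=\Xi_t^1-[M]_t=E\Big[\int_t^T\sigma_s^2ds\,\Big|\,\FF_t\Big],\qquad
\tau_j=T\wedge\inf\Big\{t:\int_0^t\sigma_s^{2q}ds\ge2^j\Big\}.
\]
By Doob's inequality, $\sup_t|\Xi^f_t|$ and $\sup_tR_t$ belong to $L^b$. Fix a bounded Borel $\theta$ and $\epsilon>0$. For linear leverage, we also allow $\epsilon=0$. Define
\[
Y_t=\int_0^t\frac{\theta(s)}{\ell_s}\one_{\{\sigma_s^2\ge\epsilon\}}\,dM_s,\qquad Z=\exp\big(Y-\tfrac12[Y]\big).
\]
Since $d[Y]_s\le C\sigma_s^{2q}ds$, we have $[Y]_{\tau_j}\le C2^j$. Hence the stopped process $Z^{\tau_j}$ is a martingale, and
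\begin{equation}\label{Zmom}
\Big\|\sup_{t\le\tau_j}Z_t\Big\|_p\le C_p\exp(C_p2^j),\qquad 1<p<\infty .
\end{equation}
Write $E_j[\,\cdot\,]=E[Z_{\tau_j}\,\cdot\,]$. By \eqref{lev},
\begin{equation}\label{XiY}
d[\Xi^f,Y]_s=-\theta(s)K^*f(s)\,\sigma_s^2\one_{\{\sigma_s^2\ge\epsilon\}}\,ds .
\end{equation}
The first lemma does not use the strict positivity of $g$.

\begin{lemma}\label{L1}
We have
\begin{equation}\label{apriori}
\sup_jE_j\int_0^{\tau_j}\sigma_s^2ds<\infty,\qquad \sum_{j\ge1}E_j\big[R_{\tau_j}(\tau_j-\tau_{j-1})\big]<\infty .
\end{equation}
Moreover, with a constant $C_\theta$ that depends on neither $j$ nor $\epsilon$,
\begin{equation}\label{defect}
\int_0^Tm_\theta^-(t)\,dt\le C_\theta\big(E_jR_{\tau_j}+\epsilon T\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.}
Choose $z>0$ with $\|\theta\|_\infty\int_0^Te^{-zu}k(u)du\le1/2$, and let $w(t)=e^{-zt}$. Then $|\theta|K^*w\le w/2$. Define the nonnegative processes
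\[
S_t=\Xi^w_t-\frac12\int_0^tw(s)\sigma_s^2ds,\qquad U_t=\Xi^w_t-\int_0^tw(s)\sigma_s^2ds .
\]
By integration by parts and \eqref{XiY}, each of $ZS$ and $ZU$ is a local martingale plus a continuous nonincreasing process. Being nonnegative, both are supermartingales. Since $S_t\ge\frac12e^{-zT}\int_0^t\sigma_s^2ds$, the first bound in \eqref{apriori} follows. Since $R\le e^{zT}U$, optional sampling gives
\begin{align*}
\sum_{j\ge1}E_j\big[R_{\tau_j}(\tau_j-\tau_{j-1})\big]
&\le e^{zT}\int_0^T\sum_{j\ge1}E\big[Z_{\tau_j}U_{\tau_j}\one_{\{\tau_{j-1}\le s<\tau_j\}}\big]ds\\
&\le e^{zT}\int_0^TE[Z_sU_s]\,ds\le Te^{zT}EV .
\end{align*}

For \eqref{defect}, put
\[
m^j(t)=E_j\sigma_t^2,\qquad \tilde m^j(t)=E_j\big[\sigma_t^2\one_{\{t\le\tau_j,\ \sigma_t^2\ge\epsilon\}}\big]=E\big[Z_t\sigma_t^2\one_{\{t\le\tau_j,\ \sigma_t^2\ge\epsilon\}}\big].
\]
The local martingale $Z^{\tau_j}\Xi^f-[Z^{\tau_j},\Xi^f]$ is dominated by $C\sup_{t\le\tau_j}Z_t\,(\sup_t|\Xi^f_t|+V)$. This variable is integrable by \eqref{Zmom} and H\"older's inequality. Taking expectations and using \eqref{XiY}, we obtain
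\[
\int_0^Tfm^j\,dt=\int_0^Tfg\,dt-\int_0^T(K^*f)\,\theta\,\tilde m^j\,dt .
\]
As $f$ is arbitrary, $m^j=g-K(\theta\tilde m^j)$. Subtracting \eqref{mtheta} gives
\[
(m^j-m_\theta)+K\{\theta(m^j-m_\theta)\}=K\{\theta(m^j-\tilde m^j)\}.
\]
Therefore $\|m^j-m_\theta\|_1\le C_\theta\|m^j-\tilde m^j\|_1\le C_\theta(E_jR_{\tau_j}+\epsilon T)$. Since $m^j\ge0$, this proves \eqref{defect}. \pfend

\medskip
Now let $(g,K)$ be incompatible. Choose $\theta$ with $\int_0^T m_\theta^-dt>0$, and then choose $\epsilon>0$ small. By \eqref{defect}, there is $c_0>0$ such that
\begin{equation}\label{mass}
E_jR_{\tau_j}\ge c_0\quad\text{for all }j .
\end{equation}

\begin{lemma}\label{L2}
Suppose that $\kappa<1$ and \eqref{mass} holds. Let $h:[1,\infty)\to[0,\infty]$ be nondecreasing and right-continuous, with $h(x)\to\infty$. If
\begin{equation}\label{Rtail}
P(R_{\tau_j}>2x)\le C\exp\{C2^j-c\,h(x)\}\quad\text{for all }j\ge0,\ x\ge1,
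\end{equation}
then $\int_1^\infty x^{-1-q}h(x)\,dx<\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.}
For a constant $A>0$, let $x_j=\inf\{x\ge1:h(x)\ge A2^j\}$. Then $x_j<\infty$ and $h(x_j)\ge A2^j$. With $p=2b/(b-1)$, H\"older's inequality, \eqref{Zmom}, and \eqref{Rtail} give
\[
E_j\big[R_{\tau_j}\one_{\{R_{\tau_j}>2x_j\}}\big]\le\|Z_{\tau_j}\|_p\,\|R_{\tau_j}\|_b\,P(R_{\tau_j}>2x_j)^{1/p}\le C\exp\{(C-cA)2^j\}.
\]
Fix $A$ so large that the right side tends to zero, and put $G_j=R_{\tau_j}\one_{\{R_{\tau_j}\le2x_j\}}$. By \eqref{mass}, $E_jG_j\ge c_0/2$ for large $j$.

On $\{G_j>0\}$ we have $\tau_j<T$, because $R_T=0$. On that event,
\[
2^{j-1}=\int_{\tau_{j-1}}^{\tau_j}\sigma_s^{2q}ds\le\Big(\int_{\tau_{j-1}}^{\tau_j}\sigma_s^2ds\Big)^q(\tau_j-\tau_{j-1})^{1-q}.
\]
Multiply by $G_j$, take $E_j$, and apply H\"older's inequality. For large $j$, this yields
\[
2^{j-2}c_0\le(2x_ja_j)^q\,d_j^{1-q},\qquad
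a_j=E_j\int_{\tau_{j-1}}^{\tau_j}\sigma_s^2ds,\quad d_j=E_j\big[R_{\tau_j}(\tau_j-\tau_{j-1})\big].
\]
For $n\ge j$, the expectations $E_n$ and $E_j$ agree on $\FF_{\tau_j}$. So $\sum_{j=1}^na_j\le E_n\int_0^{\tau_n}\sigma_s^2ds$, and both $(a_j)$ and $(d_j)$ are summable by \eqref{apriori}. Consequently, $\sum_j2^jx_j^{-q}<\infty$.

Finally, $h(x)\le A+2A\sum_{j\ge0}2^j\one_{\{x\ge x_j\}}$. Integrating against $x^{-1-q}$ proves the lemma. \pfend

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm-tail}.}
For (c), take $q=0$. Then $\tau_j=T$ and $R_{\tau_j}=0$ once $2^j\ge T$, which contradicts \eqref{mass}.

For (a), note that $R_{\tau_j}\le x+E[V\one_{\{V>x\}}\mid\FF_{\tau_j}]$. By Markov's and H\"older's inequalities, for $x\ge1$,
\[
P(R_{\tau_j}>2x)\le E[V\one_{\{V>x\}}]\le\|V\|_b\,P(V>x)^{1-1/b}.
\]
Thus \eqref{Rtail} holds with $h(x)=-\log P(V>x)$, and Lemma \ref{L2} gives \eqref{test}. If $E\exp(cV^q)$ were finite, then $h(x)\ge cx^q-C$, contradicting \eqref{test}.

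For (b), take $q=1$ and suppose that $Ee^{a_0M_T}<\infty$ for some $a_0\neq0$. Put $b'=b/(b-1)$ and $a=a_0/b'$. Since $M$ is a martingale, Doob's inequality gives $\sup_te^{aM_t}\in L^{b'}$. Choose $\delta>0$ with $\delta(1+|a|\,\|k\|_1)\le a^2/2$. Let $\phi_n(r)=e^{\delta r}$ for $r\le n$, continued along its tangent line for $r>n$. Then $\phi_n$ is convex and continuously differentiable, and $0\le\phi_n'\le\delta\phi_n$.

By the It\^o formula for convex functions \citep[Chapter IV, Section 7]{protter}, $d\phi_n(R)=\phi_n'(R_-)dR+d\Gamma$, where $\Gamma$ is nondecreasing. By \eqref{lev}, $e^{aM}\phi_n(R)$ is therefore a local martingale plus
\[
\int_0^te^{aM_s}d\Gamma_s+\int_0^te^{aM_s}\Big\{\frac{a^2}2\phi_n(R_s)-\big(1+aK^*1(s)\big)\phi_n'(R_s)\Big\}\sigma_s^2\,ds ,
\]
which is nondecreasing. Also, $e^{aM}\phi_n(R)$ is dominated by the integrable variable $C_n\sup_te^{aM_t}(1+\sup_tR_t)$. Hence it is a submartingale, with terminal value $e^{aM_T}$. Letting $n\to\infty$ gives
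\[
E\exp(aM_{\tau_j}+\delta R_{\tau_j})\le Ee^{aM_T}.
\]
Since $[M]_{\tau_j}\le2^j$, we have $Ee^{-aM_{\tau_j}}\le\exp(a^22^{j-1})$. The Cauchy--Schwarz inequality now gives $E\exp(\delta R_{\tau_j}/2)\le C\exp(C2^j)$. So \eqref{Rtail} holds with $h(x)=x$. Since $\int_1^\infty x^{-1}dx=\infty$, this contradicts Lemma \ref{L2}. \pfend

\subsection{Proof of Theorem \ref{Thm-exist}}

\begin{lemma}\label{L3}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $a$ be predictable with $a_s^2\le1/d$ for a constant $d>0$, and put $F(r,t)=\int_0^rK(t,s)a_s\,dB_s$. Then $F$ has a version that is continuous on $[0,T]^2$. For $\varepsilon>0$ and $\delta\in(0,1]$,
\[
P\Big(|F(r,t)|\ge\delta+\varepsilon\int_0^rK(t,s)^2\one_{\{a_s\ne0\}}ds\ \text{ for some }r,t\Big)\le C\delta^{-1/H}e^{-cd\delta},
\]
where $C$ and $c$ depend only on $K$, $T$, and $\varepsilon$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}.}
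The exponential martingale inequality and Assumption \ref{A2} give
\begin{equation}\label{incr}
P\Big(\sup_r|F(r,t)-F(r,t')|\ge y\Big)\le2\exp\big(-cd\,y^2|t-t'|^{-2H}\big).
\end{equation}
Kolmogorov's criterion, applied to the $C[0,T]$-valued process $t\mapsto F(\cdot,t)$, gives the continuous version. The asserted bound is trivial for $d\le1$, so let $d>1$.

Write $Q(r,t)=\int_0^rK(t,s)^2\one_{\{a_s\neq0\}}ds$. Then $|Q(r,t)-Q(r,t')|\le C|t-t'|^H$. Divide $[0,T]$ into at most $C\delta^{-1/H}$ cells of length at most $\delta^{1/H}$, so short that $\varepsilon Q(r,\cdot)$ varies by at most $\delta/3$ on each cell. At a grid point $t$, we have $Q(r,t)\ge d\,[F(\cdot,t)]_r$. Hence
\[
P\big(|F(r,t)|\ge\delta/3+\varepsilon Q(r,t)\text{ for some }r\big)\le2e^{-2\varepsilon d\delta/3}.
\]
Within a cell, apply \eqref{incr} to the $2^n$ dyadic increments of level $n\ge0$. Use the thresholds $y_n=c'\delta2^{-nH/2}$, with $c'$ chosen so that $\sum_ny_n=\delta/3$. Outside an event of probability at most $\sum_n2^{n+1}\exp(-cd\,2^{nH})\le Ce^{-cd}$, the function $F(\cdot,t)$ stays uniformly within $\delta/3$ of its value at the left end of the cell. A union bound over the cells completes the proof. \pfend

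\medskip
\noindent\textbf{Proof of Theorem \ref{Thm-exist}.}
Let $q=1-\kappa$, $g_-=\inf g$, and $g_+=\sup g$. Define the bounded, positive, Lipschitz function
\[
\psi(y)=\{(y\vee (g_-/2))\wedge(2g_+)\}^{(1+\kappa)/2}.
\]
Put $h_j=h(4g_+T2^j)$. By \eqref{htest} and monotonicity, $\sum_j2^{-qj}(j+1+h_j)<\infty$. So we can choose $\delta_j\in(0,1]$ and $\varepsilon>0$ with
\begin{equation}\label{budget}
\sum_{j\ge0}\delta_j+\varepsilon\|k\|_2^2\le\frac{g_-}2,\qquad \frac{2^{qj}\delta_j}{j+1+h_j}\to\infty .
\end{equation}

\emph{Step 1: a process that stays close to $g$.}
We work in the filtration of $B$ and define stopping times $0=T_0\le T_1\le\cdots$, with values in $[0,T]\cup\{\infty\}$. Given $T_0,\dots,T_j$, put $n^j_s=\#\{1\le i\le j:T_i<s\}$, and let $u^j$ solve
\[
u^j_t=g(t)-\int_0^tK(t,s)\,2^{-qn^j_s/2}\psi(u^j_s)\,dB_s .
\]
The right side is a contraction in the norm $\sup_te^{-zt}\|u_t\|_2$ for large $z$. Hence the solution exists and is unique, and $u^j-g$ is continuous by Lemma \ref{L3}. Set
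\[
F_j(r,t)=\int_0^rK(t,s)\one_{\{s>T_j\}}2^{-qj/2}\psi(u^j_s)\,dB_s .
\]
Let $T_{j+1}$ be the first $r\le T$ such that
\[
|F_j(r,t)|\ge\delta_j+\varepsilon\int_0^rK(t,s)^2\one_{\{s>T_j\}}ds\quad\text{for some }t\in[0,T],
\]
and put $T_{j+1}=\infty$ if there is none. The same contraction estimate, stopped at $T_{j+1}$, shows that $u^{j+1}=u^j$ on $[0,T_{j+1}\wedge T]$.

Apply Lemma \ref{L3} with $d=2^{qj}/\|\psi\|_\infty^2$. By \eqref{budget}, $\delta_j\ge2^{-qj}$ for large $j$. Hence, for every $p>0$,
\begin{equation}\label{stage}
P(T_{j+1}\le T)\le C\delta_j^{-1/H}\exp(-c2^{qj}\delta_j)\le C_p\exp(-pj-h_j).
\end{equation}
In particular, only finitely many $T_j$ are finite, almost surely. Pasting the $u^j$ together gives a process $u$ with
\[
u_t=g(t)-\int_0^tK(t,s)a_s\,dB_s,\qquad a_s=2^{-qn_s/2}\psi(u_s),\qquad n_s=\#\{i\ge1:T_i<s\}.
\]
By the definition of the stopping times, continuity, and \eqref{budget},
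\[
|u_t-g(t)|\le\sum_j|F_j(T_{j+1}\wedge T,t)|\le\sum_j\delta_j+\varepsilon\int_0^TK(t,s)^2ds\le\frac{g_-}2 .
\]
Thus $g_-/2\le u_t\le2g_+$, and $\psi(u_t)=u_t^{(1+\kappa)/2}$.

\emph{Step 2: the variance process.}
Let $\zeta_1,\zeta_2,\dots$ be independent of each other and of $B$, each equal to $0$ or $2$ with probability $1/2$. Define
\[
D_t=\prod_{i\ge1:\,T_i\le t}\zeta_i,\qquad \sigma_t^2=D_{t-}u_t,\qquad D_{0-}=1 .
\]
Let $(\FF_t)$ be the usual augmentation of the filtration generated by $(B,D)$. Since the $\zeta_i$ are independent of $B$, the process $B$ is a Brownian motion in this filtration.

On $\{T_{j+1}>T\}$, we have $\sup_t\sigma_t^2\le2g_+2^j$. By \eqref{stage}, this supremum has moments of all orders. For $2g_+T2^j\le x<4g_+T2^j$, we get
\[
P(V>x)\le P(T_{j+1}\le T)\le Ce^{-h_j}\le Ce^{-h(x)}.
\]
Enlarging $C$ to cover $x<2g_+T$ proves \eqref{hbound}.

\emph{Step 3: mean and leverage.}
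Given the whole path of $B$, the finite $T_i$ are fixed and finite in number. So $D$ is conditionally a martingale with mean one. As $u$ is a functional of $B$, it follows that $E\sigma_t^2=Eu_t=g(t)$ and
\begin{equation}\label{forecast}
E[\sigma_t^2\mid\FF_r]=D_r\Big\{g(t)-\int_0^rK(t,s)a_s\,dB_s\Big\},\qquad r<t\le T .
\end{equation}
By the stochastic Fubini theorem,
\[
\Xi^f_r=\int_0^rf(s)\sigma_s^2ds+D_r\Big\{\int_0^Tfg\,ds-\int_0^rf(s)u_s\,ds-\int_0^rK^*f(s)\,a_s\,dB_s\Big\}.
\]
Since $D$ has finite variation and $M$ is continuous, $d[\Xi^f,M]_s=-K^*f(s)\,D_{s-}a_s\,\sigma_s\,ds$. Finally, $D_{s-}\in\{0,2^{n_s}\}$ and $1-q/2=(1+\kappa)/2$. Therefore
\[
D_{s-}a_s=(D_{s-}u_s)^{(1+\kappa)/2}=\sigma_s^{1+\kappa},
\]
which gives \eqref{lev} with $\ell=\sigma^\kappa$. \pfend

\subsection{Proof of Proposition \ref{Prop-light}}

Theorem \ref{Thm-tail} shows that (c) implies (a).

\emph{(a) implies (b).}
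Taking $\theta\equiv\lambda$ gives $g_\lambda\ge0$. Let $0\le f\le Cg$, with $f$ supported in an interval $(r,r']$. Put $\theta'=\lambda\one_{(r',T]}$, and let $w$ solve $w+K(\theta'w)=Kf$. For $n\ge1$, the function $m=m_{\theta'}+nw$ equals $g+nKf\ge g$ on $[0,r']$. So $\theta=\theta'-nf/m$ is bounded, where $f/m=0$ on $\{f=0\}$. Since $m+K(\theta m)=g$, we have $m=m_\theta\ge0$. Letting $n\to\infty$ gives $w\ge0$.

Now $w-K_\lambda f=\lambda K_\lambda(\one_{(r,r']}Kf)$, so
\[
\|(K_\lambda f)^-\|_1\le C_\lambda\|f\|_1\int_0^{r'-r}k(u)\,du .
\]
Split a general $f$ with $0\le f\le Cg$ along partitions of $[0,T]$ whose mesh tends to zero. This gives $K_\lambda f\ge0$. Such $f$ are dense among the nonnegative functions in $L^1$, so the kernel of $K_\lambda$ is nonnegative.

\emph{(b) implies (c).}
By the Neumann series, $K_\lambda(t,s)$ is dominated by a square integrable function of $t-s$. Let $N^\lambda$ be the linear Hawkes process with intensity $\lambda^2v^\lambda$, where
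\[
v^\lambda_t=g_\lambda(t)+\lambda^{-1}\int_{(0,t)}K_\lambda(t,s)\,dN^\lambda_s\ge0 .
\]
It is built from immigrants arriving at rate $\lambda^2g_\lambda$, each point $s$ having offspring at rate $\lambda K_\lambda(\cdot,s)$. Its mean intensity is bounded, again by a Neumann series.

Put $A^\lambda_t=\int_0^tv^\lambda_sds$ and $M^\lambda=\lambda A^\lambda-\lambda^{-1}N^\lambda$. Then $M^\lambda$ is a martingale with jumps $-1/\lambda$ and $\langle M^\lambda\rangle=A^\lambda$. Applying $I+\lambda K$ to the definition of $v^\lambda$ gives, for almost every $t$,
\[
v^\lambda_t=g(t)-\int_0^tK(t,s)\,dM^\lambda_s .
\]
Hence $Ev_t^\lambda=g(t)$, and $E(v_t^\lambda)^2\le C$ uniformly in $\lambda$. Moreover, for bounded Borel $f$,
\begin{equation}\label{weak}
\int_0^Tf\,dA^\lambda=\int_0^Tfg\,dt-\int_0^TK^*f\,dM^\lambda .
\end{equation}

The second moment bound makes $(A^\lambda)$ tight in $C[0,T]$. Locally square integrable martingales that start at zero and have $C$-tight predictable brackets are tight \citep[Theorem VI.4.13]{js}. So $(M^\lambda,A^\lambda)$ converges in law, along a sequence $\lambda\to\infty$, to a pair $(M,A)$. The limit is continuous because the jump sizes vanish. The Burkholder--Rosenthal inequality gives $E\sup_t|M_t^\lambda|^4\le C\{E(A_T^\lambda)^2+\lambda^{-4}\}$. By uniform integrability, $M$ is a martingale in the filtration of $(M,A)$, with $[M]=A$ and $EA_t=\int_0^tg\,ds$.

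For $f=\one_{[0,t]}$, approximate $K^*f$ in $L^2$ by smooth functions. Their integrals against $M^\lambda$ converge, by integration by parts. The isometry bounds the approximation error uniformly in $\lambda$ and in the limit. So \eqref{weak} holds for $(M,A)$ and these $f$. By the stochastic Fubini theorem, $A$ is absolutely continuous, with a predictable density $\sigma^2$, and \eqref{weak} extends to all bounded Borel $f$. On an extension of the space, $M=\int\sigma\,dB$. Thus $\Xi^f_t=\int_0^Tfg\,ds-\int_0^tK^*f\,dM$, which gives \eqref{lev} with $\ell=1$.

Finally, $V-EV$ is the terminal value of a continuous martingale whose bracket is at most $\|k\|_1^2V$. Hence $E\exp\{(c-c^2\|k\|_1^2/2)V\}\le e^{cEV}$ for every $c>0$. So $V$ has an exponential moment. The same is true of $|M_T|$, because $Ee^{\pm cM_T}\le(Ee^{2c^2V})^{1/2}$. \pfend

\subsection{Proof of Proposition \ref{Prop-two}}

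Choose $a>0$ with $aK(s+,s)<g(s)$ and $aK(t,s)>g(t)$. Let $f=(a/\eta)\one_{(s,s+\eta]}$ and $m=g-Kf$. For small $\eta$, continuity shows that $m$ is bounded below by a positive constant on $(s,s+\eta]$ and is negative near $t$. Put $\theta=f/m$ on $(s,s+\eta]$ and $\theta=0$ elsewhere. Then $\theta$ is bounded and $m_\theta=m$. \pfend

\subsection{Proof of Theorem \ref{Thm-U}}

\emph{Part (a).}
Compatibility on $[0,T]$ implies compatibility on shorter horizons. Suppose that it holds for every $T$. Then $g=g_\lambda+\lambda k*g_\lambda$ and $0\le g_\lambda\le g$ on $[0,\infty)$. Write $\hat f(z)=\int_0^\infty e^{-zt}f(t)dt$ for $z>0$, so that $\hat g=(1+\lambda\hat k)\hat g_\lambda$.

Let $A\subset[0,1)$ be a Borel set of measure $|A|>0$, and let $A'=\bigcup_{n\ge0}(A+n)$. Every unit interval in $[0,\infty)$ meets $A'$ in measure $|A|$, and $e^{-zu}k(u)$ is nonincreasing. Therefore
\begin{align*}
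\int_{A'}e^{-zt}g(t)\,dt&\ge\lambda\int_0^\infty e^{-zs}g_\lambda(s)\int_0^\infty e^{-zu}k(u)\one_{A'}(s+u)\,du\,ds\\
&\ge\lambda\hat g_\lambda(z)\,|A|\int_1^\infty e^{-zu}k(u)\,du .
\end{align*}
Dividing by $\hat g(z)$ and using periodicity gives
\[
\frac{\int_Ae^{-zt}g(t)\,dt}{\int_0^1e^{-zt}g(t)\,dt}\ge|A|\,\frac{\lambda\int_1^\infty e^{-zu}k(u)\,du}{1+\lambda\hat k(z)} .
\]
Let $\lambda\to\infty$ and then $z\to0$. We obtain $|A|^{-1}\int_Ag\,dt\ge\pi_k\int_0^1g\,dt$ for every such $A$, which contradicts \eqref{U}.

So Theorem \ref{Thm-tail} applies on $[0,n]$ for some integer $n$. If the daily pairs are identically distributed, a union bound and H\"older's inequality give
\[
P\Big(\int_0^n\sigma_t^2dt>nx\Big)\le nP\Big(\int_0^1\sigma_t^2dt>x\Big),\qquad Ee^{aM_n/n}\le Ee^{aM_1}\quad(a\in\mathbb R).
\]
These inequalities transfer its conclusions to a single day.

\emph{Part (b).}
Choose $a>0$ with $a/(1-e^{-\rho})<\inf g$. Define
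\[
g^0(t)=g(t)-\frac{ae^{-\rho t}}{1-e^{-\rho}}\quad(0\le t<1),\qquad g^0(t)=ae^{-\rho(t-1)}\quad(t\ge1),
\]
and $g^0(t)=0$ for $t<0$. Then $\sum_{i\in\mathbb Z}g^0(t-i)=g(t)$, and $(g^0,K)$ satisfies Assumptions \ref{A1} and \ref{A2} on $[0,1]$.

On $[0,1]$, let $v$ be the variance constructed in the proof of Theorem \ref{Thm-exist} for this pair, with $\kappa=0$ and $h=0$. For $t\ge1$, continue it by $dv_t=-\rho v_tdt-\alpha\sqrt{v_t}\,dB_t$. For $t\ge1$ and $r\le t$, we have
\[
E[v_t\mid\FF_r]=e^{-\rho(t-r\vee1)}E[v_{r\vee1}\mid\FF_r].
\]
Together with \eqref{forecast}, which includes $t=1$, this shows that $v$ is the variance of a $(g^0,K)$-model on $[0,\infty)$ with linear leverage. For $t\ge1$,
\[
\frac d{dt}Ev_t^n=-n\rho Ev_t^n+\frac{n(n-1)\alpha^2}{2}Ev_t^{n-1}.
\]
By induction, $Ev_t^n\le C_ne^{-\rho t}$ for all $n\ge1$ and $t\ge0$.

Take independent copies $(v^{(i)},M^{(i)})$ of $(v,\int\sqrt v\,dB)$, started at the times $i\in\mathbb Z$ and equal to zero before then. In their joint filtration, put
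\[
\sigma_t^2=\sum_iv_t^{(i)},\qquad M_t=\sum_i\big(M^{(i)}_t-M_0^{(i)}\big),\qquad t\ge0 .
\]
Expanding powers and using independence gives $\sup_tE\sigma_t^{2n}<\infty$. The series for $M$ and for each $\Xi^f$ converge as square integrable martingales, and $M^{(i)}$ has zero covariation with the martingales of every other copy. Hence $[M]=\int\sigma^2dt$, so $M=\int\sigma\,dB$ on an extension of the space. The identities \eqref{lev} for the copies add up to \eqref{lev} for $\sigma$, with $\ell=1$. The mean is $g$, and shift invariance holds by construction.

If $\inf g>\alpha^2/(2\rho)$, carry out this construction for $g-\alpha^2/(2\rho)$. Then add, as one more independent component, the stationary solution of $dv_t=(\alpha^2/2-\rho v_t)dt-\alpha\sqrt{v_t}\,dB'_t$. It has mean $\alpha^2/(2\rho)$, linear leverage with kernel $K$, and all moments. By Feller's condition, it never reaches zero. \pfend

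\subsection{Proof of Proposition \ref{Prop-ARGI}}

Suppose that such a solution exists, and take $T=1$. Let $\Lambda\ge0$ be the intensity of $L$, and condition on $\{L_1=0\}$. The density process $e^{\Lambda t}\one_{\{L_t=0\}}$ is bounded and has finite variation. So continuous martingales on $[0,1]$ remain martingales, with the same brackets. In particular, $B$ is still a Brownian motion, $\Phi$ is still orthogonal, and $EV^b<\infty$. We may therefore assume that $X_t-X_0=\mu t+M_t$.

Put $w(t)=\sigma_0^2+\gamma t^2(\omega_1+\sigma_0^2)-t(\omega_2+\sigma_0^2+\alpha\mu)$, and let $g$ solve $g(t)=w(t)+\beta\int_0^tg(s)ds$. Solving the linear equation \eqref{argi1} gives
\[
\sigma_t^2=g(t)-\alpha\int_0^te^{\beta(t-s)}dM_s+\Phi_t+\beta\int_0^te^{\beta(t-s)}\Phi_s\,ds .
\]
By orthogonality, $E\sigma_t^2=g(t)$ almost everywhere, and \eqref{lev} holds with $\ell=1$ and $K(t,s)=\alpha e^{\beta(t-s)}$ for $s<t$. With $a=\alpha\lambda-\beta$,
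\[
g_\lambda(t)=\sigma_0^2e^{-at}+\int_0^te^{-a(t-s)}w'(s)\,ds .
\]
Hence $ag_\lambda(t)\to w'(t)$ as $\lambda\to\infty$, for each $t>0$. Since $w'(0)<0$, we can fix $\lambda\ge2\beta/\alpha$ such that $g_\lambda$ is negative on an interval.

Apply Lemma \ref{L1} with $\theta\equiv\lambda$, $q=1$, and $\epsilon=0$, so that $Z=\exp(\lambda M-\lambda^2[M]/2)$. By \eqref{apriori}, $E_j\one_{\{\tau_j<1\}}\le C2^{-j}$. Thus $1=EZ_{\tau_j}\le EZ_1+C2^{-j}$ for all $j$, and $Z$ is a martingale.

On the other hand, \eqref{argi2} and $\sigma_1^2\ge0$ give $\alpha M_1\le C+\beta V$. Since $\lambda\ge2\beta/\alpha$, the variable $Z_1$ is bounded, and therefore so is the process $Z$. It follows that
\[
E_jR_{\tau_j}\le CE[V\one_{\{\tau_j<1\}}]\to0 .
\]
By \eqref{defect}, $g_\lambda\ge0$ almost everywhere, which is a contradiction. \pfend

\end{document}
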